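# Downgrading the 1-center on the sphere and on other surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the downgrading 1-center problem, vertex weights are raised within a budget $B$ so that the optimal 1-center value becomes as large as possible. Gassner solved the problem on trees and proved it strongly $\mathcal{NP}$-hard in general. We study networks embedded in a fixed closed surface and show that the sphere differs from all other surfaces.

On planar networks the best modification of at most $k$ weights can be found in $n^{\mathcal O(\sqrt k)}$ time. The optimal value for budget $B$ can be reached with budget $(1+\varepsilon)B$ in quasi-polynomial time, and with budget $\mathcal O(B)$ in randomized polynomial time. If the budget counts the changed weights, then $(1+\varepsilon)B$ suffices in polynomial time.

On every other surface, even with unit edge lengths, it is $\mathcal{NP}$-hard to reach the optimal value with budget $\frac43B$, and the Exponential Time Hypothesis excludes an exact algorithm with running time $f(k)n^{o(k)}$. Using a recent hardness theorem for covering points by lines, we show that on non-orientable surfaces the $\mathcal{NP}$-hardness holds for every constant multiple of the budget.

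**Keywords:** location problem, vertex center, downgrading, anti-domination, planar graph, surface, approximation scheme, complexity.

## 1 Introduction

In a downgrading problem an adversary spends a budget to make the best solution of an optimization problem as bad as possible. Gassner [10] studied this model for the vertex 1-center problem with variable vertex weights. She gave an $\mathcal O(n^2)$ time algorithm for trees and proved strong $\mathcal{NP}$-hardness for general graphs.

Both results rest on her notion of anti-domination: the 1-center value is at least $L$ exactly if every vertex is at weighted distance at least $L$ from some other vertex. In a tree two vertices suffice to anti-dominate all others, while on a cycle all vertices may be needed.

Transportation networks lie between trees and general graphs. They are planar, or they have few crossings and hence embed in a surface of small genus. Covering problems on such networks are usually attacked by contracting Voronoi cells. This works on every surface, because the vertices *nearest* to a facility form a connected set. The vertices for which a given customer is *farthest* can be scattered over the whole network.

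We show that on the sphere these scattered sets become connected in a suitable auxiliary planar graph. This leads to a subexponential exact algorithm and to approximation schemes for the budget. We also show that, under the usual complexity assumptions, a single handle or crosscap rules out the square root in the exponent of the exact algorithm as well as the approximation schemes.

### 1.1 Related Problems

With unit weights and $L$ equal to the radius, an anti-dominating set is a *radius certificate* in the sense of Dragan, Ducoffe, Habib and Viennot [8]. They proved that a smallest certificate is hard to approximate within $(1-o(1))\log n$ on general graphs. For *approximate* farthest distances, Kluk et al. [11] constructed small coresets on every fixed surface. The thresholds in the present paper are exact.

Much more is known about covering a planar graph by balls. Marx and Pilipczuk [13] gave an $n^{\mathcal O(\sqrt k)}$ time algorithm. For the weighted problem, Pilipczuk, van Leeuwen and Wiese [15] gave a quasi-polynomial approximation scheme, and Browne and Chang [3] gave a constant factor approximation. In the unweighted case, local search is an approximation scheme on every fixed surface (see [3]). These results rely on the connectivity of nearest-site Voronoi cells. Anti-domination means covering by *complements* of balls.

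Our algorithms use the recursion of [13], the sampling of [15], the local search of Mustafa and Ray [14] and of Chan and Har-Peled [5], and the rounding theorem of Chan et al. [4]. The new ingredient is a separation theorem that makes these methods applicable to complements of balls. Its topological step is related to the result of Aronov et al. [2] that farthest-site Voronoi cells of unweighted sites on a polyhedral sphere are connected.

### 1.2 Organization and contribution of this paper

An instance of Down1Center consists of a connected graph $G=(V,E)$ with positive edge lengths, weights $w_v>0$, bounds $u_v\ge0$, cost coefficients $c_v\geq 0$ and a budget $B\ge 0$. All data are rational. Let $d$ denote the shortest path distance and put

$$z(w)=\min_{x\in V}\max_{v\in V}w_v\,d(v,x).$$

A *modification* is a vector $\delta$ with $0\le\delta\le u$. Its *linear cost* is $\sum_v c_v\delta_v$, as in [10]. Its *Hamming cost* is the number of vertices with $\delta_v>0$. For either cost, $z^*(B)$ denotes the maximum of $z(w+\delta)$ over all modifications of cost at most $B$.

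Down1Center($k$) is the problem with linear cost in which, in addition, at most $k$ weights may be changed. The case $k=n$ is the original problem.

An algorithm has *budget factor* $\alpha$ if it returns a modification $\delta$ of cost at most $\alpha B$ with $z(w+\delta)\ge z^*(B)$. Our results are listed below. Here $\varepsilon>0$ is fixed and ETH is the Exponential Time Hypothesis.

| | sphere | every other closed surface |
|---|---|---|
| Down1Center($k$) | $n^{\mathcal O(\sqrt k)}$ time; no $f(k)n^{o(\sqrt k)}$ under ETH | no $f(k)n^{o(k)}$ under ETH |
| linear cost | budget factor $1+\varepsilon$ in $n^{\mathcal O(\log^3n)}$ time | budget factor $4/3$ is $\mathcal{NP}$-hard |
| Hamming cost | budget factor $1+\varepsilon$ in $n^{\mathcal O(1/\varepsilon^2)}$ time | budget factor $4/3$ is $\mathcal{NP}$-hard |
| linear cost, constant budget factor | randomized polynomial time | $\mathcal{NP}$-hard if the surface is non-orientable |

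The last hardness result uses a theorem from the preprint [18]. Nothing else depends on that preprint.

Section 2 turns downgrading into a covering problem. Section 3 treats surfaces other than the sphere, and Section 4 treats planar networks. The separation theorem used in Section 4 is proved in Section 5.

### 1.3 Notation

We write $n=|V|$ and assume $n\ge4$. Surfaces are connected. Running times omit factors that are polynomial in the input length, and $f$ denotes an arbitrary computable function. The empty set counts as connected.

## 2 Anti-domination as a covering problem

A *site* is a pair $s=(v_s,r_s)$ with $v_s\in V$ and $r_s>0$. It *covers* the vertices in

$$A(s)=\{x\in V\mid d(v_s,x)\ge r_s\}.$$

For a set $T$ of sites let $A(T)=\bigcup_{s\in T}A(s)$.

Fix a threshold $L>0$. Following [10], a vertex $v$ *anti-dominates* $x$ if its current weight times $d(v,x)$ is at least $L$. Let $X$ be the set of vertices that are not anti-dominated under the original weights. Let $S$ consist of the sites $(v,r)$ for which $r=d(v,x)$ for some $x$ and $(w_v+u_v)r\ge L$. Such a site gets the cost $c(s)=c_v\max\{0,L/r-w_v\}$. Note that $|S|\le n^2$.

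**Lemma 2.1.** *A cover $T\subseteq S$ of $X$ yields a modification with value at least $L$, linear cost at most $c(T)$ and Hamming cost at most $|T|$. Conversely, a modification with value at least $L$ yields a cover of $X$ whose cost and size are at most its linear and Hamming cost, respectively.*

*Proof.* Given $T$, raise each $w_v$ by the least amount that makes it at least $L/r$ for all $(v,r)\in T$. Given $\delta$, consider each changed vertex $v$ that anti-dominates some vertex. Choose the site $(v,r)$, where $r$ is the distance to the nearest vertex that $v$ anti-dominates. □

**Lemma 2.2.** *Suppose that a procedure, given $L$, finds a modification of cost at most $\alpha B$ and value at least $L$ whenever $L\le z^*(B)$. Then polynomially many calls give budget factor $\alpha$. The same holds if at most $k$ weights may be changed.*

*Proof.* Take an optimal solution. Fix its set of changed vertices and, for each $x$, a vertex of maximum weighted distance from $x$. The optimal value $z^*$ is then the value of a linear program. Hence its denominator is at most a computable number $D$ of polynomial length.

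Binary search gives $a<b$ with $b-a<D^{-2}$ such that a solution of value at least $a$ is known and the procedure fails at $b$. Thus $z^*<b$. If $z^*>a$, then $z^*$ is the only fraction in $(a,b)$ with denominator at most $D$. We look for such a fraction by continued fractions, call the procedure for it, and return the best solution found. □

In particular, Down1Center($k$) can be solved in $n^{\mathcal O(k)}$ time on any graph.

## 3 Downgrading the 1-center on surfaces other than the sphere

Our reductions produce *marked graphs*. A marked graph is a connected graph $G_0$ with $n_0$ vertices and unit edge lengths, together with a set $S_0$ of *free* sites and a set $S_1$ of $m\ge1$ *candidate* sites. All radii lie in $\{1,\dots,n_0\}$. The vertices not covered by $S_0$ are the *targets*. A *solution* is a subset of $S_1$ that covers all targets.

**Lemma 3.1.** *By attaching paths with unit edge lengths, a marked graph can be turned in polynomial time into an instance of Down1Center with the following properties.*

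1. *A solution of size $k$ gives a modification with value at least $1$ whose linear and Hamming costs are both $k$.*
2. *A modification with value at least $1$ and linear or Hamming cost $C$ gives a solution of size at most $C+\frac12$.*

*Proof.* Let $H=8mn_0$. For every site $s$ attach a path of length $H$ to $v_s$, and call its other end $\sigma_s$. Let $n$ be the new number of vertices. For free sites, $\sigma_s$ gets weight $1/(H+r_s)$. All other vertices get weight $1/(2n)$, with which they anti-dominate nothing for $L=1$.

Only the ends of candidate sites may be changed. Their bounds and cost coefficients are

$$u_{\sigma_s}=\frac1{H+r_s}-\frac1{2n}\ \ge\ \frac1{4H},\qquad c_{\sigma_s}=\frac1{u_{\sigma_s}}.$$

With weight $1/(H+r_s)$, the end $\sigma_s$ anti-dominates exactly the set $A(s)$ within $G_0$.

Given a solution, raise its ends to their bounds. Every vertex $v$ of $G_0$ is then anti-dominated by an end. Since the radii are positive, the path of this end is not attached at $v$. So the same end anti-dominates all paths attached at $v$. This proves the first claim.

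For the second claim, take the candidate sites whose ends anti-dominate a vertex of $G_0$. They form a solution, and each of these ends has been raised to weight at least $1/(H+n_0)$. This falls short of its largest possible weight by at most $n_0/H^2$. Its linear cost is therefore at least $1-4n_0/H=1-1/(2m)$. □

### 3.1 Hardness proof for the torus and the Möbius band

We use the problem *Interval Vertex Cover*. Given are a simple graph $J$ on $\{0,\dots,q-1\}$ and a family of intervals of this set. The task is to choose as few intervals as possible whose union is a vertex cover of $J$.

**Lemma 3.2.** *Let $\Sigma$ be a closed surface other than the sphere. For every instance of Interval Vertex Cover one can construct in polynomial time a marked graph embedded in $\Sigma$ whose candidate sites correspond to the intervals and whose solutions correspond to the feasible choices.*

*Proof.* Let $M=3q$. Take the vertices $(x,y)\in\mathbb Z_{2M}^2$ with $x\equiv y\pmod 2$, and join $(x,y)$ to the four vertices $(x\pm1,y\pm1)$. This grid is embedded in the torus. Its distance is $\max\{|x-x'|,|y-y'|\}$, where $|\cdot|$ is the cyclic distance. Hence

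$$d\big((a+M,a+M),(x,y)\big)=M-\min\{|x-a|,|y-a|\}.\tag{1}$$

Call the vertices $(6i,6j)$ *special*. Obtain $G_0$ by deleting $(6i,6j)$ whenever $ij$ is not an edge of $J$, in particular when $i=j$.

The deletions do not decrease any distance. We claim that (1) remains true in $G_0$ if $3\nmid a$ and $(x,y)$ is special. Lift the grid to the plane and use the coordinates $\xi=(x+y)/2$ and $\zeta=(x-y)/2$. This gives the usual square grid, and both coordinates of every deleted vertex are divisible by $3$. All rows and columns whose index is not divisible by $3$ are intact, so $G_0$ is connected.

We start at $(a+M,0)$. A nearest lift $(\xi,\zeta)$ of the special vertex has $3\mid\zeta$ and $\zeta\ne0$. Walk along column $a+M$ to row $\zeta-\operatorname{sgn}\zeta$, then along this row to column $\xi$, and make one last step. This is a shortest path, and it avoids the deleted vertices. The claim follows.

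For $3\nmid a$ and $0\le h<M$, let $s(a,h)$ be the site at $(a+M,a+M)$ with radius $M-h$. It covers all vertices that have a coordinate in $[a-h,a+h]$, and it covers no other special vertex.

The free sites are $s(6i+2,1)$ and $s(6i+4,1)$ for all $i$. The targets are then exactly the special vertices of $G_0$. For an interval $[i,j]$ take the candidate site $s(3(i+j)+1,\,3(j-i)+1)$, whose range is $[6i,6j+2]$. It covers the target $(6i',6j')$ if and only if $i'$ or $j'$ lies in $[i,j]$. This settles the torus, and hence all orientable surfaces of positive genus.

The reflection $(x,y)\mapsto(y,x)$ maps $G_0$ to itself and reverses no edge. The quotient of the torus by this reflection is a Möbius band, and the quotient of $G_0$ is embedded in it. All sites lie at fixed points of the reflection, so the distances from them do not change in the quotient. Since every non-orientable surface contains a Möbius band, the proof is complete. □

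If the intervals are the single vertices, we obtain Vertex Cover, which is $\mathcal{NP}$-hard to approximate within $1.36$ [7]. Run an algorithm with budget factor $4/3$ for $B=1,\dots,q$. By Lemma 3.1 this gives a vertex cover of size at most $\frac43\mathrm{OPT}+\frac12$. This is at most $1.36\,\mathrm{OPT}$ unless $\mathrm{OPT}<19$, and that case can be solved by enumeration.

Next consider Multicolored Independent Set. A graph with $k$ vertex classes is given, and we ask for an independent set with one vertex from each class. Under ETH this problem has no $f(k)n^{o(k)}$ time algorithm [6, Chapter 14]. Replace each class $v_1,\dots,v_p$ by a block of consecutive vertices

$$l_1,\dots,l_p,\ a,\ v_1,\dots,v_p,\ b,\ r_1,\dots,r_p.$$

Keep the original edges and add the edges $l_{i+1}r_i$ for $1\le i<p$. Join $a$ and $b$ to an extra vertex that lies in no interval. For $t=1,\dots,p$, let the interval $I_t$ consist of the vertices strictly between $l_t$ and $v_t$, and let $I'_t$ consist of those strictly between $v_t$ and $r_t$.

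A feasible choice must cover $a$ and $b$. If it has at most $2k$ intervals, it therefore contains exactly one $I_t$ and one $I'_{t'}$ from each block. The edges $l_{i+1}r_i$ are covered if and only if $t\le t'$, and then $v_t$ is uncovered. These $k$ uncovered vertices are independent. Conversely, a multicolored independent set gives a feasible choice with $t=t'$ in every block. Applying Lemmas 3.1 and 3.2 with $B=2k$, we obtain the following theorem.

**Theorem 3.3.** *Let $\Sigma$ be a closed surface other than the sphere, and consider graphs with unit edge lengths embedded in $\Sigma$. Achieving budget factor $4/3$ is $\mathcal{NP}$-hard, for linear cost and for Hamming cost. Under ETH, Down1Center($k$) cannot be solved in $f(k)n^{o(k)}$ time.*

### 3.2 A stronger bound for non-orientable surfaces

In the projective plane the points farthest from a given point form a line. This suggests a reduction from Point Line Cover, the problem of covering given points in the plane by as few lines as possible. By [18], approximating it within any constant factor is strongly $\mathcal{NP}$-hard. That is, it is hard for rational coordinates with polynomially bounded numerators and denominators.

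Let $p_1,\dots,p_q$ be the points, with $q\geq2$. It suffices to consider the lines through two of them. In homogeneous coordinates, the points and the normal vectors $\nu_\ell$ of these lines $\ell$ are integer vectors whose length is at most a polynomially bounded number $D$.

For points $p,p'$ of the projective plane, let $\theta(p,p')\in[0,\pi/2]$ be the angle between them. Then $\theta(\nu_\ell,p_i)=\pi/2$ if $p_i\in\ell$, and otherwise $\theta(\nu_\ell,p_i)\le\pi/2-4\rho$, where $\rho=1/(4D^2)$.

Put $\eta=\rho/(8q)$. Let $\mathcal N$ be a polynomially large set of rational points that contains all $\nu_\ell$ and has a point within angle $\eta$ of every point. Integer vectors with entries $\mathcal O(1/\eta)$ provide such a set.

Draw the projective line through $\nu$ and $p_i$ for all $\nu\in\mathcal N$ and all $p_i\neq\nu$. The crossings, the points $p_i$ and the points of $\mathcal N$ cut these lines into arcs. Let $e$ be the number of arcs and let $M=\lceil4e/\eta\rceil$. Divide each arc of angular length $\lambda$ into equal pieces, between $M\lambda+2$ and $M\lambda+4$ in number. The pieces are the edges of a connected graph $G_0$ in the projective plane, which can be computed in polynomial time. With unit edge lengths,

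$$d(x,y)\ge M\theta(x,y)\ \text{ for all vertices } x,y,\qquad d(\nu,p_i)\le M\big(\theta(\nu,p_i)+\eta\big)\ \text{ for }\nu\in\mathcal N.\tag2$$

For each $\nu\in\mathcal N$ take the free site $(\nu,\,1+\max_i d(\nu,p_i))$. Every $p_i$ is then a target. We claim that every target is within angle $\rho$ of some $p_i$.

Let $y$ be a vertex with $\theta(y,p_i)\ge\rho$ for all $i$. Some line through $y$ makes an angle of at least $\pi/(2q)$ with each of the lines $yp_i$. Its normal $\nu^*$ satisfies

$$\cos\theta(\nu^*,p_i)\ge\sin\rho\,\sin\frac{\pi}{2q}\ge\frac{\rho}{2q}=4\eta ,$$

so $\theta(\nu^*,p_i)\le\pi/2-4\eta$. Choose $\nu\in\mathcal N$ within angle $\eta$ of $\nu^*$. By (2), $d(\nu,p_i)\le M(\pi/2-2\eta)$ for all $i$, while $d(\nu,y)\ge M(\pi/2-\eta)$. Hence the free site at $\nu$ covers $y$, which proves the claim.

The candidate sites are $(\nu_\ell,r)$, where $r$ is an integer between $M(\pi/2-2\rho)$ and $M(\pi/2-\rho)$. By (2), such a site covers every vertex within angle $\rho$ of a point $p_i\in\ell$, and it covers no $p_i\notin\ell$. So the solutions of the marked graph are exactly the line covers. By Lemma 3.1, budget factor $\alpha$ gives an $(\alpha+\frac12)$-approximation for Point Line Cover. Finally, a graph in the projective plane embeds in every non-orientable surface.

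**Theorem 3.4.** *On every non-orientable closed surface, achieving any constant budget factor is $\mathcal{NP}$-hard. This holds for linear cost and for Hamming cost, even with unit edge lengths.*

## 4 Downgrading the 1-center in planar networks

Let $G$ be planar and let $S$ be any set of at most $n^2$ sites with nonnegative costs. By Section 2 it suffices to find good covers of a given set $X\subseteq V$. All our algorithms are based on the following separation theorem, which is proved in Section 5.

**Theorem 4.1.** *There is an absolute constant $\kappa\ge1$ with the following property. For $G$ and $S$ one can compute a family $\Pi$ of $n^{\mathcal O(1)}$ linear orders of $S$ in polynomial time. For each $k\geq 1$ one can also compute, in $n^{\mathcal O(\sqrt k)}$ time, a list $\mathcal L_k$ of pairs $(Z,U)$ with $Z\subseteq S$ and $U\subseteq V$, such that the following holds.*

*Let $\emptyset\ne R\subseteq T\subseteq S$ with $|R|\le k$, and let $\mu$ be a nonnegative weight function on $T$. Suppose that in every order of $\Pi$ the sites of $T$ that precede all sites of $R$ have total weight at most $\eta$. Then there are $(Z,U)\in\mathcal L_k$ and a partition $T=Z\cup T_0\cup T_1\cup T_2\cup T_3$ with*

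$$|Z|\le\kappa\sqrt k,\qquad \mu(T_0)\le\kappa\sqrt k\,\eta,\qquad \mu(T_1),\ \mu(T_2)\le\tfrac23\mu(T),$$

$$A(T_1)\subseteq A(Z)\cup U,\qquad A(T_2)\subseteq A(Z)\cup(V\setminus U),\qquad A(T_3)\subseteq A(Z).$$

*If $R=T$, then $T_0=\emptyset$.*

A pair $(Z,U)$ splits a set $Y\subseteq V$ into the parts

$$Y_1=(Y\setminus A(Z))\cap U\qquad\text{and}\qquad Y_2=(Y\setminus A(Z))\setminus U.$$

In the situation of the theorem, if $T$ covers $Y$, then $T_0\cup T_i$ covers $Y_i$ for $i=1,2$.

### 4.1 An exact algorithm

We compute a cheapest cover of $Y$ with at most $k$ sites recursively.

- If $Y=\emptyset$, return $\emptyset$. Otherwise, if $k=0$, report failure.
- Try all $(Z,U)\in\mathcal L_k$ and all integers $0\le k_1,k_2\le\frac23k$ with $|Z|+k_1+k_2\le k$. Solve the problems $(Y_1,k_1)$ and $(Y_2,k_2)$, and form the union of their solutions with $Z$.
- Return the cheapest cover found, or report failure if there is none.

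Every returned set is feasible. For optimality, let $T$ be an optimal cover and apply Theorem 4.1 with $R=T$ and $\mu\equiv1$. By induction, the choice $k_i=|T_i|$ gives cost at most $c(Z)+c(T_1)+c(T_2)\le c(T)$. The running time satisfies $t(k)\le n^{\mathcal O(\sqrt k)}\,t(\lfloor 2k/3\rfloor)$, and the exponents form a geometric series.

**Theorem 4.2.** *On planar networks, Down1Center($k$) can be solved in $n^{\mathcal O(\sqrt k)}$ time. In particular, Down1Center can be solved in $2^{\mathcal O(\sqrt n\log n)}$ time.*

We now show that the exponent $\sqrt k$ is best possible. In Dominating Set for unit squares, points $p_1,\dots,p_q$ in the plane are given. We ask for $k$ of them such that every $p_i$ is within $\ell_\infty$-distance $1$ of a chosen point. Under ETH there is no $f(k)q^{o(\sqrt k)}$ time algorithm for this problem ([12], see also [13]).

First we make the coordinates small integers. On each axis, shorten all gaps longer than $2$ to length $2$ and translate the coordinates into $[0,2q]$. Replace a coordinate $t$ by $2(q\lfloor t\rfloor+j)$, where $j\in\{0,\dots,q-1\}$ is the rank of its fractional part among the distinct fractional parts. The threshold $1$ becomes $h=2q$. All coordinates are now even and lie between $0$ and $Q=6q^2$.

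Take the integer points $(x,y)\in[-2Q,2Q]^2$ with $x\equiv y\pmod2$, joined by diagonal steps. Glue a top and a bottom copy of this grid along their boundary vertices. The result is planar. Call a vertex $p$ *central* if $\|p\|_\infty\le Q$. For a central top vertex $p$ and a central bottom vertex $p'$,

$$d(p,p')=4Q-\|p+p'\|_\infty .$$

Indeed, a path between them visits the boundary, so one coordinate must travel to $\pm2Q$ and back. The cheapest such trip has the stated length. This length is at least $2Q$ and has the right parity, so the other coordinate can be adjusted on the way.

One free site lies at the top origin and has radius $Q+1$. It covers everything except the central top vertices. For each central top vertex $p$ that is not an input point, take a free site at the bottom vertex $-p$ with radius $4Q$. The targets are then the input points.

The candidate site for $p_i$ lies at the bottom vertex $-p_i$ and has radius $4Q-h$. It covers $p_j$ if and only if $\|p_i-p_j\|_\infty\le h$. Lemma 3.1 now gives the lower bound.

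**Theorem 4.3.** *Under ETH, Down1Center($k$) cannot be solved in $f(k)n^{o(\sqrt k)}$ time on planar graphs with unit edge lengths.*

### 4.2 An approximation scheme for linear cost

Let $0<\varepsilon\le1$. Let $h$ be the least integer with $(4/3)^h>2n/\varepsilon$, and put $\beta=\varepsilon/(12h)$. Let $k$ be the least integer with $\beta\sqrt k>\kappa\ln|\Pi|$.

The procedure $\mathrm{Apx}(Y,j)$ returns $\emptyset$ if $Y=\emptyset$, and it fails if $Y\ne\emptyset$ and $j=0$. Otherwise it returns the cheapest of the sets

$$Z\cup\mathrm{Apx}(Y_1,j-1)\cup\mathrm{Apx}(Y_2,j-1),\qquad (Z,U)\in\mathcal L_k,$$

for which both calls succeed. The call $\mathrm{Apx}(X,h)$ takes $n^{\mathcal O(h\sqrt k)}$ time, which is $n^{\mathcal O(\log^3 n)}$ for fixed $\varepsilon$.

Let $T^*$ be a cheapest cover of $X$ with $|T^*|\le n$. We may assume $c(T^*)>0$, since a cover of cost zero is easy to find. For the analysis put $\mu(s)=c(s)+\gamma$, where $\gamma=\varepsilon c(T^*)/n$.

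**Lemma 4.4.** *If $T$ covers $Y$ and $\mu(T)<(4/3)^j\gamma$, then $\mathrm{Apx}(Y,j)$ returns a cover of cost at most $(1+\beta)^j\mu(T)$.*

*Proof.* We use induction on $j$. The claim is clear for $T=\emptyset$, and this includes the case $j=0$. Otherwise put $\eta=\beta\mu(T)/(\kappa\sqrt k)$.

Draw $k$ sites of $T$ independently, with probabilities proportional to $\mu$. In each order of $\Pi$, consider the shortest initial segment of $T$ with weight greater than $\eta$. The sample misses it with probability at most $e^{-\beta\sqrt k/\kappa}<1/|\Pi|$. Hence some sample $R$ meets all these segments and satisfies the hypothesis of Theorem 4.1.

The resulting partition has $\mu(T_0)\le\beta\mu(T)$, and therefore $\mu(T_0\cup T_i)\le\frac34\mu(T)$ for $i=1,2$. By induction, the corresponding pair $(Z,U)$ gives a cover of cost at most

$$\mu(Z)+(1+\beta)^{j-1}\big(\mu(T_1)+\mu(T_2)+2\mu(T_0)\big)\le(1+\beta)^j\mu(T).\qquad\square$$

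Since $\mu(T^*)\le(1+\varepsilon)c(T^*)<(4/3)^h\gamma$, the call $\mathrm{Apx}(X,h)$ returns a cover of cost at most $(1+\varepsilon)^2c(T^*)$. It remains to rescale $\varepsilon$.

**Theorem 4.5.** *On planar networks with linear cost, budget factor $1+\varepsilon$ can be achieved in $n^{\mathcal O(\log^3n)}$ time for every fixed $\varepsilon>0$.*

### 4.3 Polynomial time algorithms

For $T\subseteq S$ and $x\in V$, call $T(x)=\{s\in T\mid x\in A(s)\}$ a *trace* on $T$. We first iterate Theorem 4.1 in the manner of Frederickson [9].

**Lemma 4.6.** *Let $T\subseteq S$ and $b\ge(11\kappa)^2$. Then $T$ is a union of pieces with at most $b$ sites each, whose sizes sum to at most $(1+11\kappa/\sqrt b)|T|$. Moreover, every trace on $T$ is connected in the graph that joins two sites whenever they share a piece.*

*Proof.* Start with the single piece $T$. To a piece with $m>b$ sites apply Theorem 4.1, with $R$ equal to the piece, $k=m$ and $\mu\equiv1$. Add the sites of $T_3$ one at a time to the smaller of $T_1$ and $T_2$. Then $|T_1|,|T_2|\le\frac23m$ still holds, and $A(T_1)\cap A(T_2)\subseteq A(Z)$. Replace the piece by $Z\cup T_1$ and $Z\cup T_2$.

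If a site of $T_1$ and a site of $T_2$ both cover $x$, then so does a site of $Z$, and it shares a piece with both. Thus all traces remain connected.

The new sizes satisfy $m/3\le m_i<m$ and $m\le m_1+m_2\le m+\kappa\sqrt m$. In particular, $\sqrt{m_1}+\sqrt{m_2}\ge\frac43\sqrt m$. Put $\tau=1+11\kappa/\sqrt b\le2$. We claim that a piece with $m\ge b/3$ sites ends up as pieces of total size at most $\tau m-6\kappa\sqrt m$. For $m\le b$ this holds because $11/\sqrt3>6$. For $m>b$, induction gives the bound

$$\tau(m+\kappa\sqrt m)-8\kappa\sqrt m\le\tau m-6\kappa\sqrt m.\qquad\square$$

For Hamming cost we use local search. Start with any cover of $X$. As long as possible, replace at most $b$ of its sites by fewer sites so that a cover remains. This takes $n^{\mathcal O(b)}$ time.

Let $\Lambda$ be the result and let $T^*$ be a smallest cover. After discarding their common sites and the vertices these cover, we may assume that they are disjoint. Apply Lemma 4.6 to $\Lambda\cup T^*$. The total size of the pieces exceeds $|\Lambda|+|T^*|$ by some $\Delta\le11\kappa(|\Lambda|+|T^*|)/\sqrt b$. Since traces are connected, every $x\in X$ is covered by a site of $\Lambda$ and a site of $T^*$ that share a piece.

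For a piece $P$, let $P^\circ$ be the set of its sites that lie in no other piece. It follows that $(\Lambda\setminus P^\circ)\cup(T^*\cap P)$ is a cover. Local optimality gives $|\Lambda\cap P^\circ|\le|T^*\cap P|$. Summing over all pieces, we get $|\Lambda|-\Delta\le|T^*|+\Delta$. Hence $|\Lambda|\le(1+\varepsilon)|T^*|$ for a suitable $b=\mathcal O(1/\varepsilon^2)$.

**Theorem 4.7.** *On planar networks with Hamming cost, budget factor $1+\varepsilon$ can be achieved in $n^{\mathcal O(1/\varepsilon^2)}$ time.*

Applied to the sites whose radius is the radius of $G$, the same algorithm is a polynomial time approximation scheme for minimum radius certificates in planar graphs.

For linear cost we use the following theorem of Chan et al. [4]. Suppose that any $m$ sets of a set system carry at most $m\,j^{\mathcal O(1)}$ distinct traces of size at most $j$, for all $j\ge 2$. Then weighted set cover has a randomized polynomial time constant factor approximation. We verify the hypothesis by a standard counting argument (compare [1]).

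Let $|T|=m$ and $b=\lceil(11\kappa)^2\rceil$. By Lemma 4.6, at most $bm$ traces on $T$ have size two. In particular, if all subsets of $T$ are traces, then $m\le2b+1$. So the traces have VC-dimension at most $2b+1$.

Call two sites of $T$ *close* if they lie in a common trace of size at most $j$. Keep each site independently with probability $1/j$. A close pair becomes a trace on the sample with probability at least $1/(3j^2)$, while the expected number of traces of size two is at most $bm/j$. Hence there are at most $3bjm$ close pairs, and some site $s$ is close to at most $6bj$ others.

By the Sauer–Shelah lemma, only $j^{\mathcal O(1)}$ traces of size at most $j$ contain $s$. The remaining ones are traces on $T\setminus\{s\}$, so the required bound follows by induction. The error probability in each call of Lemma 2.2 can be made exponentially small by repetition.

**Theorem 4.8.** *On planar networks with linear cost, a randomized polynomial time algorithm achieves an absolute constant budget factor with high probability.*

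## 5 Separating anti-dominating sets in a planar graph

In this section we prove Theorem 4.1. Let $N=|S|$ and number the sites. At each vertex $x$, order the sites by decreasing value of $d(v_s,x)-r_s$, breaking ties by their numbers. Let $\varphi_s(x)\in\{1,\dots,N\}$ be the position of $s$ in this order. We use only two properties.

**(O1)** The sites that cover $x$ form an initial segment of the order at $x$.

**(O2)** If $\varphi_s(x)>\varphi_t(x)$, then $\varphi_s(x')>\varphi_t(x')$ for every vertex $x'$ on a shortest path from $x$ to $v_s$.

Property (O2) holds because the distance to $v_s$ drops by exactly $d(x,x')$, while the distance to $v_t$ drops by at most this amount.

### 5.1 A planar graph with connected farthest cells

By (O2), the vertices at which $s$ comes *last* form a connected set. We need this property for the *first* place. To obtain it, we extend the orders to the whole sphere.

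Extend $G$ to a triangulation of the sphere. The new edges are not used for distances. If a point $y$ has barycentric coordinates $\lambda_1,\lambda_2,\lambda_3$ in the triangle $x_1x_2x_3$, put

$$g_s(y)=\max_{i=1,2,3}\lambda_i\,\varphi_s(x_i).$$

The function $g_s$ is continuous on the sphere, convex on each triangle, and equal to $\varphi_s$ on $V$.

**Lemma 5.1.** *For every site $s$ and every point $y$ there is a curve from $y$ to $v_s$ with the following property. For every $t\ne s$ with $g_s(y)\ge g_t(y)$, we have $g_s>g_t$ on the curve, except possibly at its start.*

*Proof.* Choose a corner $x_i$ with $g_s(y)=\lambda_i\varphi_s(x_i)$. Then $\lambda_i>0$. The curve runs straight from $y$ to $x_i$ and then along a shortest path of $G$ to $v_s$.

Let $g_s(y)\ge g_t(y)$. Since $g_t(y)\ge\lambda_i\varphi_t(x_i)$ and positions are distinct, we have $\varphi_s(x_i)>\varphi_t(x_i)$. For $y'=(1-\theta)y+\theta x_i$ with $0<\theta\le1$ this gives

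$$g_s(y')\ \ge\ (1-\theta)g_s(y)+\theta\varphi_s(x_i)\ >\ (1-\theta)g_t(y)+\theta\varphi_t(x_i)\ \ge\ g_t(y').$$

The first inequality uses the term of $x_i$ in the maximum, and the last one uses convexity. By (O2), $\varphi_s>\varphi_t$ at all vertices of the shortest path. Hence $g_s>g_t$ on its edges. □

The next step uses Janiszewski's theorem [16, Chapter 1]. It states that if two closed subsets of the sphere have connected complements and a connected intersection, then their union has a connected complement. This is the step that fails on other surfaces.

**Lemma 5.2.** *For every site $s$ and every $T\subseteq S\setminus\{s\}$, the set $\{y\mid g_s(y)<g_t(y)\text{ for all }t\in T\}$ is connected.*

*Proof.* Let $C_t=\{y\mid g_s(y)\ge g_t(y)\}$. By Lemma 5.1 with the roles of $s$ and $t$ exchanged, every point outside $C_t$ is joined to $v_t$ outside $C_t$. So $C_t$ has a connected complement.

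We use induction on $|T|$, the case $T=\emptyset$ being trivial. Pick $t\in T$, and let $C$ be the union of the sets $C_{t'}$ with $t'\in T\setminus\{t\}$. By induction, $C$ has a connected complement.

A point of $C\cap C_t$ lies in $C_{t'}\cap C_t$ for some $t'$. The curve of Lemma 5.1 joins it to $v_s$ within this set. Hence $C\cap C_t$ is connected. By Janiszewski's theorem, the complement of $C\cup C_t$ is connected. □

**Lemma 5.3.** *One can compute in polynomial time a plane triangulation $\Gamma$, a linear order of $S$ at each node of $\Gamma$, and for each $x\in V$ a node $\hat x$ that carries the order at $x$, such that the following holds. For all $s\in S$ and $T\subseteq S$, the set*

$$\operatorname{cell}(s,T)=\{y\in V(\Gamma)\mid s\text{ precedes all sites of }T\setminus\{s\}\text{ at }y\}$$

*induces a connected subgraph of $\Gamma$.*

*Proof.* In each triangle draw the segments $a\lambda_i=b\lambda_j$ for all $i\ne j$ and all $a,b\in\{1,\dots,N\}$. This cuts the sphere into $\mathcal O(nN^4)$ convex polygons. In the interior of a polygon the numbers $a\lambda_i$ are pairwise distinct and their order is constant. The same is therefore true of the values $g_s$. We give the polygon the order of increasing $g_s$. By continuity, a polygon that contains $x\in V$ carries the order at $x$. Choose one such polygon as $\hat x$.

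The nodes of $\Gamma$ are the polygons. Two of them are adjacent if they share a segment. This graph is planar.

Let $D$ be the open connected set that Lemma 5.2 gives for $s$ and $T\setminus\{s\}$. A closed polygon meets $D$ exactly if it belongs to $\operatorname{cell}(s,T)$. Suppose that these polygons fell into two nonempty groups with no adjacency between them. Then deleting the finitely many polygon corners would disconnect $D$, which is impossible. So the cell is connected.

Finally, add edges to obtain a triangulation. The cells remain connected. □

Let $\Pi$ be the family of orders at the nodes of $\Gamma$. The next lemma provides a substitute for shortest path trees.

**Lemma 5.4.** *For every site $s$ and every node $o$ one can compute in polynomial time a spanning tree $\tau(s,o)$ of $\Gamma$ with the following property. If a site precedes $s$ at some node of the tree path from a node $y$ to $o$, then it precedes $s$ at $y$ or at $o$.*

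*Proof.* Let $K(y)$ be the set of sites that precede $s$ at $y$ or at $o$. Call a step from $y$ to a neighbor $y'$ *admissible* if $K(y')\subseteq K(y)$. It suffices to show that $o$ can be reached from every $y$ by admissible steps, since a backward search from $o$ then gives the tree.

We use induction on $|K(y)|$. The set $\operatorname{cell}(s,S\setminus K(y))$ is connected and contains $y$ and $o$. Each of its nodes $y'$ satisfies $K(y')\subseteq K(y)$. Follow a path from $y$ to $o$ in this set until $o$ is reached or $K$ changes for the first time. All these steps are admissible. In the second case $K$ has become smaller, and induction applies. □

### 5.2 Proof of Theorem 4.1

Let $R$, $T$, $\mu$ and $\eta$ be given. The sets $\operatorname{cell}(s,R)$ with $s\in R$ partition the nodes of $\Gamma$. We call $s$ the *owner* of the nodes in its cell. In each nonempty cell choose a root $o_s$. By Lemma 5.4, the cell forms a subtree of $\tau(s,o_s)$. Together these subtrees form a rooted spanning forest $\Phi$ of $\Gamma$ with at most $k$ trees.

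**A graph of small treewidth.** Let $W$ be the graph whose vertices are the triangles of $\Gamma$. Two triangles are adjacent if they share an edge that is not in $\Phi$. The graph $W$ is planar, and it is connected because $\Phi$ is a forest. By Euler's formula its cyclomatic number is at most $k-1$.

The $p\times p$ grid has cyclomatic number $(p-1)^2$, so it is not a minor of $W$ for $p=\lceil\sqrt k\rceil+1$. A planar graph without this minor has treewidth $\mathcal O(p)$ [17]. Hence $W$ has a tree decomposition with bags of size $\mathcal O(\sqrt k)$.

**Assigning sites to components.** For a set $F$ of triangles, let $Z(F)$ be the set of owners of their corners. Let $Q(F)$ be the set of nodes on the paths in $\Phi$ from these corners to their roots. We claim:

$(*)$ *If $y\notin Q(F)$, then all triangles at $y$ lie in one component of $W-F$.*

We prove this from the leaves of $\Phi$ upwards. No triangle at $y$ is in $F$, and no child of $y$ is in $Q(F)$. Consider two consecutive triangles around $y$, with common edge $yy'$. If this edge is not in $\Phi$, they are adjacent in $W$. If $y'$ is a child of $y$, they lie in the same component by induction. At most one edge remains, namely the edge to the parent of $y$. Since the triangles surround $y$ cyclically, $(*)$ follows.

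A site of $T$ is *in conflict* with $F$ if it precedes all of $R$ at a corner of a triangle in $F$ or at a root $o_s$ with $s\in Z(F)$. These sites have total weight at most $6|F|\eta$. None of them lies in $R$.

Let $t\in T\setminus Z(F)$ be a site that is not in conflict with $F$. The owner $s$ of a corner precedes $t$ both at this corner and at $o_s$. By Lemma 5.4 it precedes $t$ on the whole path between them. Thus $\operatorname{cell}(t,Z(F))$ avoids $Q(F)$.

This cell is connected, and adjacent nodes share a triangle. If the cell is nonempty, then by $(*)$ all triangles at its nodes lie in one component of $W-F$. We say that $t$ *belongs* to this component. The *weight* of a component is the total weight of the sites that belong to it.

The assignment is monotone in the following sense. Suppose that $F'\subseteq F$ and that $t$ belongs to a component $C$ of $W-F$. Then $t$ belongs to the component of $W-F'$ that contains $C$. Indeed, $t$ is neither in $Z(F')$ nor in conflict with $F'$, and $\operatorname{cell}(t,Z(F))\subseteq\operatorname{cell}(t,Z(F'))$.

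**A balanced bag.** Consider an edge of the tree decomposition, with bags $F_i$ and $F_j$. Each component of $W-(F_i\cap F_j)$ lies on one side of this edge. Direct the edge away from a side whose components have total weight at most $\mu(T)/2$. Some bag $F$ has no outgoing edge. Each component of $W-F$ lies beyond one of the edges at this bag. By monotonicity its weight is at most $\mu(T)/2$.

Put $Z=Z(F)$. Let $T_0$ be the set of sites in conflict with $F$, and let $T_3$ consist of the sites $t\in T\setminus(Z\cup T_0)$ with $\operatorname{cell}(t,Z)=\emptyset$. The bounds on $|Z|$ and $\mu(T_0)$ hold for a suitable constant $\kappa$. If $R=T$, then $T_0=\emptyset$.

**The two sides.** Let $\Omega$ be the plane subgraph of $\Gamma$ formed by the sides of the triangles in $F$ and the paths from their corners to the roots. Its node set is $Q(F)$. It consists of a forest and at most $3|F|$ further edges, so it has at most $3|F|+1$ faces.

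Take a face of $\Omega$ that is not a triangle of $F$. We show that all its triangles lie in one component of $W-F$. It suffices to consider two triangles that share an edge not in $\Omega$. If the edge is not in $\Phi$, they are adjacent in $W-F$. If it is in $\Phi$, then its end farther from the root is not in $Q(F)$, and $(*)$ applies.

For each $t\in T\setminus(Z\cup T_0\cup T_3)$, the connected set $\operatorname{cell}(t,Z)$ lies in one face of $\Omega$. Assign $t$ to this face. By the previous paragraph, each face receives weight at most $\mu(T)/2$. Hence the faces can be colored $1$ and $2$ so that each color receives weight at most $\frac23\mu(T)$. For $i=1,2$, let $T_i$ be the set of sites assigned to faces of color $i$. Let $U$ be the set of vertices $x$ for which $\hat x$ lies inside a face of color $1$.

If $x\in A(t)\setminus A(Z)$, then $\hat x\in\operatorname{cell}(t,Z)$ by (O1). This is impossible for $t\in T_3$. It implies $x\in U$ for $t\in T_1$ and $x\notin U$ for $t\in T_2$. This proves the three inclusions.

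**The list.** The pair $(Z,U)$ is determined by the $\mathcal O(\sqrt k)$ triangles in $F$, by the pair $(s,o_s)$ for each of their corners, and by the coloring of the $\mathcal O(\sqrt k)$ faces of $\Omega$. Here it is essential that the trees $\tau(s,o)$ do not depend on $R$ or $T$. Since $\Gamma$ has polynomial size, all such choices can be enumerated in $n^{\mathcal O(\sqrt k)}$ time. The resulting pairs form $\mathcal L_k$. □

## 6 Conclusion

On planar networks, the downgrading 1-center problem has an exact algorithm with exponent $\mathcal O(\sqrt k)$. It also has approximation schemes for the budget, which are polynomial for Hamming cost and quasi-polynomial for linear cost. Under ETH, none of these three algorithms exists on any other closed surface. The source of the difference is that farthest cells can be made connected on the sphere.

Two questions are not settled here. The first is whether budget factor $1+\varepsilon$ can be achieved in polynomial time for linear cost on planar networks. The second is whether some constant budget factor can be achieved in polynomial time on orientable surfaces of positive genus. Theorem 3.4 excludes this only in the non-orientable case.
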